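# How much poll ordering can save in pattern search on convex functions

Claude

*Autonomous unpublished manuscript*

Numerical experiments have shown that ordering the poll directions by simplex gradients makes pattern search cheaper, also for nonsmooth functions. We study how much any ordering can save in the worst case. We consider pattern search with simple decrease, no search step and a fixed set of integer poll directions, in a fixed dimension $n\geqslant 2$. The function is convex, its initial level set lies in a fixed cube, and the method stops when the mesh size falls below $\epsilon$.

First, for every symmetric poll set with no two directions on the same ray, we construct piecewise linear functions on which every ordering requires $\Omega(\epsilon^{-(n-1)})$ evaluations, even one chosen with full knowledge of the function. Secondly, we prove that, without mesh expansion, $O(\epsilon^{-(n-1)})$ evaluations suffice for every ordering that tries each direction at bounded intervals, such as the cyclic one. For coordinate search, a fixed order has worst case $\Theta(\epsilon^{-n})$. When $n\geqslant3$, so does the order given by the simplex gradient of the latest unsuccessful poll.

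*Keywords:* derivative-free optimization; generalized pattern search; poll ordering; simplex gradients; worst-case complexity; nonsmooth convex functions.

## 1. Introduction

An opportunistic poll stops at the first point that improves the objective function. The order of the poll directions therefore affects both the cost of an iteration and the path followed by the iterates. Custódio & Vicente (2007) proposed sorting the directions by their angles with a negative simplex gradient. Custódio *et al.* (2008) analysed simplex gradients of nonsmooth functions and tested this strategy in coordinate search. They reported an average saving of about 27%. On the convex piecewise linear problem L1HILB, the number of evaluations fell from 3 473 240 to 7660. The goal of this paper is to determine how far such gains can go in the worst case over convex functions.

The method used in those experiments accepts any decrease. It terminates because its iterates lie on a lattice (Torczon, 1997; Audet & Dennis, 2002), and counting lattice points shows that $O(\epsilon^{-n})$ evaluations bring the mesh size below $\epsilon$. We know of no better bound for it over convex functions. The complexity theory of direct search relies instead on sufficient decrease (Vicente, 2013; see the survey by Dzahini *et al.*, 2024). Under that condition, the gradient norm of a smooth convex function falls below $\epsilon$ in $O(\epsilon^{-1})$ iterations (Dodangeh & Vicente, 2016). Moreover, steepest descent curves of a convex function have length at most a dimensional constant times their diameter (Manselli & Pucci, 1991). One might thus hope that a well-informed ordering achieves $O(\epsilon^{-1})$ with simple decrease.

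We show that this is false for $n\geqslant3$. For coordinate search, the best ordering saves exactly one power of $1/\epsilon$ over a fixed order, and this saving requires no gradient information (see Table 1).

TABLE 1 *Worst-case number of evaluations of coordinate search in the setting of Section 2. The constants depend on $n$*

| Ordering rule | Worst case |
|---|---|
| Any fixed order | $\Theta(\epsilon^{-n})$ |
| Simplex gradient of the latest unsuccessful poll ($n\geqslant3$) | $\Theta(\epsilon^{-n})$ |
| Cyclic order, or uniformly random order (in expectation) | $\Theta(\epsilon^{-(n-1)})$ |
| Any rule with the safeguard of Section 2 | $\Theta(\epsilon^{-(n-1)})$ |
| Best ordering with full knowledge of the function | $\Theta(\epsilon^{-(n-1)})$ |

Audet (2004) gave examples limiting the qualitative convergence theory of pattern search. Closer to our lower bounds are the long improving paths of discrete optimization, from which we borrow the idea of repeatedly traversing a path of lower dimension (Klee & Minty, 1972; Horn *et al.*, 1994). Schäffer & Yannakakis (1991) obtained local search instances that are exponential for every pivoting rule. Examples on $\{0,1\}^n$ can be extended to convex functions, but their length does not grow as the mesh is refined. On a fine mesh convexity creates shortcuts, and the difficulty is to block them all while giving up only one dimension. Building convex counterexamples from nested convex sets is also an established technique (see Bolte & Pauwels, 2022).

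The paper is organized as follows. Section 2 describes the method and the ordering rules. The lower bound for all orderings is proved in Section 3 and the matching upper bound in Section 4. In Section 5, we analyse two rules that fail to attain it. Section 6 contains concluding remarks.

## 2. Pattern search and ordering rules

Throughout, $n\geqslant2$ and $D\subset\mathbb Z^n\setminus\{0\}$ is a finite positive spanning set for $\mathbb R^n$. We call $D$ *symmetric* if $D=-D$ and no two distinct elements of $D$ are positive multiples of each other. Coordinate search, where $D=\{\pm e_1,\ldots,\pm e_n\}$, is the main example.

The method starts at $x_0=0$ with mesh size $\alpha_0=1$. At iteration $k$, an *ordering rule* lists the elements of $D$. They are *tried* in that order until one satisfies
$$f(x_k+\alpha_kd)<f(x_k).$$
That direction is *accepted*, and those tried before it are *rejected*. The iteration is then successful, $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\alpha_k$. If all directions are rejected, the iteration is unsuccessful, $x_{k+1}=x_k$ and $\alpha_{k+1}=\alpha_k/2$. These are the updates tested by Custódio *et al.* (2008). We stop as soon as $\alpha_k<\epsilon$, where $0<\epsilon\leqslant1$.

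Let $\mathcal F$ be the class of convex functions $f\colon\mathbb R^n\to\mathbb R$ such that
$$\{x\colon f(x)\leqslant f(0)\}\subseteq[-1,1]^n.$$
A *stage* consists of all iterations with a given mesh size $\alpha$. For $f\in\mathcal F$, the iterates of a stage are distinct points of $\alpha\mathbb Z^n\cap[-1,1]^n$. Each stage is therefore finite and ends with its only unsuccessful iteration. Summing over the stages, every ordering rule takes $O(\epsilon^{-n})$ evaluations.

An ordering rule may be random and may depend on $f$ in any way. We call it *$K$-fair* if each direction is tried at least once in any $K$ consecutive iterations. This is the analogue of an essentially cyclic rule in coordinate descent (Tseng, 2001). The cyclic rule, which resumes a fixed circular list where the previous poll stopped, is $|D|$-fair.

Any rule can be made fair by the following *safeguard*. Fix a positive integer $J$. At every $J$th iteration, move to the front the next direction from a fixed circular list of $D$. The resulting rule is $J|D|$-fair.

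## 3. Forced paths and convex functions

A *path* is a word $d_0d_1\cdots d_{T-1}$ whose letters, called steps, belong to $D$. Its points are $y_0=0$ and $y_{t+1}=y_t+d_t$, and its endpoint is $y_T$. Products and powers denote concatenation, and $-P$ is obtained by negating each step of $P$. We write
$$C_t=\operatorname{conv}\{y_t,\ldots,y_T\}.$$
The path is *forced* if, for every $t<T$,
$$y_t\notin C_{t+1} \tag{3.1}$$
and
$$y_t+d\notin C_t\quad\text{for all }d\in D\setminus\{d_t\}. \tag{3.2}$$
Consecutive subwords of a forced path are forced. If $D$ is symmetric, so are the negative of a forced path and every straight path $u^k$ with $u\in D$.

### 3.1 *From paths to functions*

Condition (3.1) is enough to make a convex function decrease along a path.

LEMMA 3.1 Let a path satisfy (3.1). Let the functions $\phi_t$ be either the $\ell_\infty$ distances to the sets $C_t$, or one half of the squared Euclidean distances to them. Then there is a convex combination $F=\sum_{t=0}^Tw_t\phi_t$ such that
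$$F(y)>F(y_t)\quad\text{for all }y\in\mathbb Z^n\setminus C_t,\quad t=0,\ldots,T. \tag{3.3}$$
In particular, $F(y_0)>\cdots>F(y_T)$. One can also ensure that $F(0)\leqslant1/4$ and that the set $\{F\leqslant3/8\}$ lies within $\ell_\infty$ distance $2$ of $C_0$.

*Proof.* Since $C_t$ is compact, the infimum $\theta_t$ of $\phi_t$ over $\mathbb Z^n\setminus C_t$ is positive. The value
$$F(y_t)=\sum_{s>t}w_s\phi_s(y_t)$$
involves only weights with index larger than $t$. We can thus choose $w_T,\ldots,w_0>0$, in this order, so that $w_t\theta_t>F(y_t)$. This gives (3.3), and the strict decrease follows from (3.1).

Take $w_0$ large enough that, after normalizing the weights to sum to one, $w_0\geqslant1/2$ and $F(0)\leqslant1/4$. Then $F(y)\leqslant3/8$ implies $\phi_0(y)\leqslant3/4$, which gives the last assertion. □

With the first choice of $\phi_t$, the function $F$ is convex and piecewise linear. With the second, it is convex and has a 1-Lipschitz gradient.

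The next lemma shows that longer steps cannot leave a forced path or skip one of its turns.

LEMMA 3.2 On a forced path, suppose that $y_t+id\in C_t$, where $d\in D$ and $i$ is a positive integer. Then $t+i\leqslant T$ and $d_t=\cdots=d_{t+i-1}=d$.

*Proof.* By convexity, $y_t+d\in C_t$, so $t<T$ and $d=d_t$. Write $y_t+id=(1-\theta)y_t+\theta z$ with $z\in C_{t+1}$ and $0<\theta\leqslant1$. Then $z=y_t+(i/\theta)d$. The point $y_{t+1}+(i-1)d$ lies between $y_{t+1}$ and $z$, and hence belongs to $C_{t+1}$. The result follows by induction on $i$. □

### 3.2 *Long forced paths*

As an illustration, consider coordinate search in $\mathbb R^3$ and the path
$$\bigl(e_1^m\,e_2\,e_3\,(-e_1)^m\,e_2\,e_3\bigr)^m.$$
It has more than $2m^2$ steps and diameter $O(m)$. The third coordinate never decreases, so later horizontal planes create no shortcuts within the current one. The second coordinate is always at least the third, which prevents a premature step $e_3$.

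To repeat this construction in higher dimensions, we need two long paths whose displacements almost cancel, but which cross a thin slab in the same direction.

PROPOSITION 3.3 Let $D$ be symmetric. There is a constant $\gamma\geqslant1$, depending only on $D$, with the following property. For every integer $m\geqslant\gamma$, there is a forced path with at least $m^{n-1}$ steps, whose points have norm at most $\gamma m$, and in which no step occurs more than $\gamma$ times in a row.

*Proof.* Choose a basis of $\mathbb R^n$ from $D$. Let $u$ be its first vector and $H_j$ the span of its first $j$ vectors. For $j<n$, let $\eta_j$ be a linear functional on $H_{j+1}$ with kernel $H_j$, scaled so that its least positive value on $D\cap H_{j+1}$ is $1$.

Fix $M\geqslant1$ so large that, for every $j<n$ and every $e\in D\cap H_{j+1}$ with $\eta_j(e)=1$,
$$\|d-\eta_j(d)e\|<M(\eta_j(d)-1)\quad\text{if }d\in D\cap H_{j+1},\ \eta_j(d)>1, \tag{3.4}$$
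$$\|z-\eta_j(z)e\|<M|\eta_j(z)|\quad\text{if }z\in(D-D)\cap H_{j+1},\ \eta_j(z)\neq0. \tag{3.5}$$
This is possible because there are finitely many conditions.

We prove the following statement by induction on $j$. There is $\gamma_j\geqslant1$ such that, for every integer $m\geqslant\gamma_j$, there exist forced paths $P,Q$ in $H_j$ with endpoints $p,q$, a linear functional $\lambda$ on $H_j$ and a number $W>0$ satisfying:

(a) $\lambda(p)=\lambda(q)=W$, and $0\leqslant\lambda<W$ at all points of $P$ and $Q$ before their respective endpoints.

(b) $\lambda(u)=1$, $M\|\lambda\|\leqslant W\leqslant\gamma_j$, and $\lambda(z)\neq0$ for every nonzero $z\in(D-D)\cap H_j$.

(c) $\|p+q\|\leqslant\gamma_j$, and all points of $P$ and $Q$ have norm at most $\gamma_jm$.

(d) $P$ has at least $m^{j-1}$ steps, and neither path has more than $\gamma_j$ equal consecutive steps.

The case $j=n$ gives the proposition. For $j=1$, take an integer $W\geqslant M$, set $P=Q=u^W$ and define $\lambda$ by $\lambda(u)=1$.

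Assume that the statement holds for some $j<n$, and write $\eta=\eta_j$.

*Choice of the new direction.* By (b), among the directions in $D\cap H_{j+1}$ with $\eta=1$, there is one, $e$, such that $\lambda(d-e)<0$ for each of the others. Extend $\lambda$ to $H_{j+1}$ by
$$\mu(y)=\lambda(y-\eta(y)e)-W\eta(y).$$
The choice of $e$, together with (3.4) and $M\|\lambda\|\leqslant W$, gives
$$\mu(e)=-W,\qquad \mu(d)<-W\quad\text{for all other }d\in D\cap H_{j+1}\text{ with }\eta(d)>0. \tag{3.6}$$
For $0\leqslant\delta\leqslant1$, the norm of $\mu-\delta\eta$ is at most a constant $\beta$ depending only on $D$ and $\gamma_j$. Fix an integer $k>\max\{\gamma_j,M\beta\}$, independent of $m$, and assume that $m\geqslant k$. Define
$$A=u^k,\qquad B_r=e\,(P\,e\,Q\,e)^r.$$

*The path $AB_rA$ is forced.* It consists of pieces that are translates of $A$, $P$ or $Q$, separated by steps $e$. Consider a point $y_t$ other than its endpoint and a direction $d\neq d_t$. If $d\notin H_{j+1}$, then $y_t+d\notin C_t$, so assume that $d\in H_{j+1}$.

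The functional $\eta$ is constant on each piece and increases between pieces. Hence, $\eta\geqslant\eta(y_t)$ on $C_t$. The face of $C_t$ where equality holds is the convex hull of the points of the current piece from $y_t$ onwards. Since each piece is forced, this proves (3.1), and also (3.2) when $\eta(d)\leqslant0$. In the last piece, $\eta$ is constant on $C_t$, which excludes $\eta(d)>0$ as well.

It remains to consider $\eta(d)>0$ in the other pieces. Along the first copy of $A$, the value of $\mu$ increases from $0$ to $k$. Each step $e$ takes it from $k$ to $k-W$. By (a), each copy of $P$ or $Q$ keeps it in $[k-W,k)$ until its endpoint, where it returns to $k$. The last copy of $A$ increases it. Consequently,
$$\mu\geqslant\min\{\mu(y_t),\,k-W\}\quad\text{on }C_t.$$
We have $\mu(y_t)\leqslant k$ and, by (3.6), $\mu(d)\leqslant-W$. Equality in both would mean that $y_t$ ends a piece and $d=e=d_t$, which is excluded. Thus,
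$$\mu(y_t+d)<\min\{\mu(y_t),\,k-W\},$$
and (3.2) follows.

*The new pair of paths.* Set
$$P'=AB_mA,\qquad Q'=-B_{m+1},$$
$$\delta=\frac{k-W}{2m+2},\qquad\lambda'=\mu-\delta\eta,\qquad W'=k+\delta.$$
Both paths are forced, and $0<\delta<1$.

On $B_r$, started at the origin, we have $-W\leqslant\mu\leqslant0$ and $0\leqslant\eta\leqslant2r+1$. Its endpoint has $\mu=-W$ and is its only point with $\eta=2r+1$. Therefore,
$$-W-(2r+1)\delta\leqslant\lambda'\leqslant0\quad\text{on }B_r,$$
with equality on the left exactly at the endpoint.

For $r=m+1$, the left-hand side is $-W'$, which proves (a) for $Q'$. For $r=m$, it is $-k+\delta$. Along $P'$, the functional $\lambda'$ thus increases from $0$ to $k$, stays in $[\delta,k]$ along $B_m$, and finally increases from $\delta$ to $k+\delta$. This proves (a) for $P'$.

The functional $\lambda'$ agrees with $\lambda$ on $H_j$, and $M\|\lambda'\|\leqslant M\beta<W'<k+1$. If $z\in(D-D)\cap H_{j+1}$ and $\eta(z)\neq0$, then (3.5) gives $|\lambda(z-\eta(z)e)|<W|\eta(z)|$, so $\lambda'(z)\neq0$. This proves (b).

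The new endpoints satisfy
$$p'+q'=2ku-(p+q+2e),$$
which is bounded independently of $m$. Every point of $B_r$ is the sum of $i(p+q+2e)$, for some $0\leqslant i<r$, and a point of $ePeQe$. All points of $P'$ and $Q'$ therefore have norm $O(m)$.

Finally, $P'$ contains $m$ copies of $P$. Since $e\notin H_j$, neither new path has more than $k$ equal consecutive steps. Hence, (c) and (d) hold for a sufficiently large $\gamma_{j+1}$. □

### 3.3 *The lower bound*

THEOREM 3.4 Let $D$ be symmetric. There are constants $c,\epsilon_0>0$, depending only on $D$, such that the following holds for every $\epsilon\leqslant\epsilon_0$. There is a function $f\in\mathcal F$ on which every ordering rule performs at least
$$c\,\epsilon^{-(n-1)}$$
successful iterations. The function can be taken either piecewise linear or differentiable with a 1-Lipschitz gradient. The bound remains valid if the mesh size may be doubled at successful iterations.

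*Proof.* Let $\alpha$ be the power of two in $[\epsilon,2\epsilon)$ and let $m=\lfloor1/(2\gamma\alpha)\rfloor$. For small $\epsilon$, we have $\alpha\leqslant1/4$ and $m\geqslant\gamma$. Apply Lemma 3.1 to the path of Proposition 3.3 and set
$$f(x)=\alpha^2F(x/\alpha).$$
Since $\alpha C_0\subseteq[-1/2,1/2]^n$ and $2\alpha\leqslant1/2$, we have $f\in\mathcal F$.

Until the method stops, its mesh size is $i\alpha$ for a positive integer $i$. Suppose that the iterate is $\alpha y_t$ and that $d$ is accepted. By (3.3), $y_t+id\in C_t$. By Lemma 3.2, the new iterate is $\alpha y_{t+i}$, and $i\leqslant\gamma$. The iterates thus stay on the scaled path and advance by at most $\gamma$ steps at a time.

To stop, the method needs an unsuccessful iteration with mesh size $\alpha$. This cannot occur at $\alpha y_t$ with $t<T$, because $F(y_{t+1})<F(y_t)$. There are therefore at least $T/\gamma\geqslant m^{n-1}/\gamma$ successful iterations. □

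The theorem applies to every way of computing simplex gradients for ordering, and to every realization of a random rule. It also covers complete polling, since a rule may place the best direction first. Storing previous function values does not help, because the accepted points are distinct.

At the cost of one dimension, we obtain a bound for the gradient norm.

COROLLARY 3.5 Consider coordinate search with $n\geqslant3$, run without the stopping test. There is $c>0$, depending only on $n$, such that the following holds for all sufficiently small $\epsilon$. There is a function $f\in\mathcal F$ with a 1-Lipschitz gradient for which every ordering rule has $\|\nabla f(x_k)\|>\epsilon$ for all $k\leqslant c\,\epsilon^{-(n-2)}$.

*Proof.* Let $\alpha$ be the power of two in $(2\epsilon,4\epsilon]$. Construct the differentiable function $F$ of the previous proof for this $\alpha$ in $\mathbb R^{n-1}$, and set
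$$f(x,\xi)=\alpha^2F(x/\alpha)+\tfrac12(\xi-\alpha/2)^2.$$
On the initial level set, $F(x/\alpha)\leqslant3/8$ and $|\xi|\leqslant2\alpha$, so $f\in\mathcal F$. Moving $\xi$ from zero by an integer multiple of $\alpha$ never decreases $f$. The previous argument therefore applies, with $\xi=0$ until the end of the path is reached. At all these iterates, $\|\nabla f\|\geqslant\alpha/2>\epsilon$. □

Thus, for $n\geqslant4$, no ordering recovers the $O(\epsilon^{-1})$ bound available with sufficient decrease.

## 4. Fair ordering rules

In this section, $D$ need not be symmetric. Fix $f\in\mathcal F$, a positive integer $K$ and a stage with mesh size $1/R$. Rescale so that the mesh size is $1$ and the iterates lie in $\mathbb Z^n\cap[-R,R]^n$.

Divide the successful iterations of the stage into consecutive *blocks* of $K$ iterations, leaving fewer than $K$ at the end. The *origin* of a block is its first iterate, and its *shape* is its sequence of $K$ accepted directions. A block is *complete* if every direction of $D$ is tried in it. The following lemma holds for any ordering rule.

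LEMMA 4.1 For every complete block, with origin $z_0$, there is $d\in D$ such that no later block of the same stage and shape has its origin in $z_0+\mathbb Zd$.

*Proof.* Denote the iterates of the stage from $z_0$ onwards by $z_0,z_1,\ldots$, and suppose that the conclusion fails. For every $d\in D$, there are then an integer $t_d$ and an index $N_d\geqslant K$ such that, with $v_d=t_dd$,
$$z_i+v_d=z_{i+N_d},\qquad i=0,\ldots,K. \tag{4.1}$$
In particular, $f(z_i+v_d)<f(z_i)$, and $t_d\neq0$.

If $d$ is accepted at some $z_i$ with $i<K$, then $t_d>0$. Otherwise, $z_i$ would lie between two points with smaller function values. If $d$ is rejected at some $z_i$ with $i<K$, then $t_d<0$. Otherwise, $t_d\geqslant1$ and convexity would give $f(z_i+d)<f(z_i)$.

Partition $D$ into $D_+$ and $D_-$ according to the sign of $t_d$. Within the block, directions in $D_+$ are accepted whenever tried, and directions in $D_-$ are rejected whenever tried. The set $D_+$ is nonempty and, since the block is complete, each of its elements is accepted in the block.

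Let $z_N$ be the first iterate at which a direction in $D_+$ is rejected or a direction in $D_-$ is accepted, and let $d_*$ be such a direction. This iterate exists because the last iteration of the stage rejects all directions. We have $N\geqslant K$, and all steps from $z_0$ to $z_N$ belong to $D_+$. We will show that the outcome for $d_*$ contradicts convexity.

Let $\mathcal C$ be the cone generated by the vectors $v_d$. It has dimension $n$. It is pointed, because $f(z_0+v)<f(z_0)$ for all $v\in\operatorname{conv}\{v_d\colon d\in D\}$, so this convex hull does not contain zero.

Since $D$ is a positive spanning set, there are numbers $0<\omega_d<1$ with $\sum_{d\in D}\omega_dd=0$. For $K\leqslant i\leqslant N$, there are integers $c_d\geqslant1$ such that
$$z_i-z_0=\sum_{d\in D_+}c_dd=\sum_{d\in D_+}(c_d-\omega_d)d+\sum_{d\in D_-}\omega_d(-d).$$
This is a combination of all the $v_d$ with positive coefficients, so it lies in the interior of $\mathcal C$.

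In particular, if $N_d\leqslant N$, then $v_d=z_{N_d}-z_0$ is interior. Since $n\geqslant2$, it is not on an extreme ray. A pointed polyhedral cone is generated by its extreme rays, so $\mathcal C$ is generated by
$$V=\operatorname{conv}\{v_d\colon N_d>N\}.$$
For each $d\in D$, there is consequently a number $s_d$, of the same sign as $t_d$, such that $s_dd\in V$. Moreover, (4.1) and convexity give
$$f<f(z_N)\quad\text{on }\operatorname{conv}\{z_0,\ldots,z_K\}+V. \tag{4.2}$$

Define a polygonal curve $z(\tau)$, $\tau\geqslant0$, as follows. It visits $z_0,\ldots,z_N$ at times $0=\tau_0<\cdots<\tau_N$, traversing each step $d$ with velocity $s_dd$. After time $\tau_N$, it continues with the constant velocity $s_{d_*}d_*$. All velocities lie in the convex set $V$, so $z(\tau+1)-z(\tau)\in V$. By (4.2),
$$f(z(\tau))<f(z_N)\quad\text{for }1\leqslant\tau\leqslant1+\tau_K. \tag{4.3}$$

A step $d\in D_+$ takes time $1/s_d$, which is at most $\tau_K$ because this step occurs in the block. If $\tau_N\geqslant1$, the first $\tau_i$ that is at least $1$ therefore lies in $[1,1+\tau_K]$. Then (4.3) gives $f(z_i)<f(z_N)$ with $i\leqslant N$, which is impossible.

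Hence $\tau_N<1$, and (4.3) gives
$$f(z_N+sd_*)<f(z_N),\qquad s=s_{d_*}(1+\tau_K-\tau_N).$$
If $d_*\in D_+$, then $s>s_{d_*}\tau_K\geqslant1$. Convexity yields $f(z_N+d_*)<f(z_N)$, so $d_*$ cannot have been rejected. If $d_*\in D_-$, then $s<0$. Convexity yields $f(z_N+d_*)>f(z_N)$, so $d_*$ cannot have been accepted. Both cases contradict the choice of $d_*$. □

The lemma allows us to count lattice lines instead of lattice points.

THEOREM 4.2 Consider the method of Section 2 with any finite positive spanning set $D\subset\mathbb Z^n\setminus\{0\}$. On every $f\in\mathcal F$, a $K$-fair ordering rule takes at most
$$C\,\epsilon^{-(n-1)}$$
evaluations, where $C$ depends only on $D$ and $K$. If the orders are independent uniformly random permutations of $D$, the same bound holds in expectation, with $C$ depending only on $D$.

*Proof.* Consider the stage with mesh size $1/R$, rescaled as above. Assign to each complete block its shape, a direction $d$ given by Lemma 4.1 and the set $z_0+\mathbb Zd$. By the lemma, distinct complete blocks receive distinct triples.

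Each lattice line $z+\mathbb Zd$ meeting $[-R,R]^n$ contains a point $y$ in the cube for which $y+d$ is outside it. There are at most $\|d\|_1(2R+1)^{n-1}$ such lattice points. The number of complete blocks is thus at most
$$b_R=|D|^K\Bigl(\sum_{d\in D}\|d\|_1\Bigr)(2R+1)^{n-1}.$$

For a $K$-fair rule, every block is complete. The stage has at most $K(b_R+1)$ iterations, each costing at most $|D|$ evaluations. Summing over the powers of two $1\leqslant R\leqslant1/\epsilon$ proves the first assertion.

For random orders, take $K=|D|$ and divide the sequence of permutations into groups of $K$, starting at the beginning of the stage. Independently of earlier groups, the $K$ leading directions of a group are all different with probability $K!/K^K$. If the stage reaches such a group, the group either is a complete block or contains the unsuccessful iteration. The stage therefore ends no later than the $(b_R+1)$th such group. Its expected number of iterations is at most $K(b_R+1)K^K/K!$, and we sum as before. □

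For symmetric $D$, Theorems 3.4 and 4.2 show that the optimal worst-case exponent is exactly $n-1$. It is attained by the cyclic rule and by every simplex gradient rule equipped with the safeguard of Section 2.

## 5. Two ordering rules that are not optimal

We now consider coordinate search. At an unsuccessful iteration all $2n$ poll values are available, and their least squares simplex gradient $g$ has components
$$g_i=\frac{f(x_k+\alpha_ke_i)-f(x_k-\alpha_ke_i)}{2\alpha_k}.$$
These are among the simplex gradients analysed along refining subsequences by Custódio *et al.* (2008). The *latest-poll rule* sorts the directions by increasing $g^{\mathrm T}d$ and keeps this order until the next unsuccessful iteration. Its initial order and its treatment of ties are arbitrary.

THEOREM 5.1 Consider coordinate search with either (i) a fixed order of the directions, or (ii) the latest-poll rule and $n\geqslant3$. For all sufficiently small $\epsilon$, there is a piecewise linear $f\in\mathcal F$ on which the method performs at least $c\,\epsilon^{-n}$ successful iterations, where $c>0$ depends only on $n$.

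*Proof.* (i) After permuting and reflecting coordinates, we may assume that $-e_i$ precedes $e_i$ for each $i$, and that $e_1,\ldots,e_n$ appear in this relative order. Define
$$S_1=e_1^{2m},\qquad S_{j+1}=\bigl(S_j\,e_{j+1}\,(-e_j)^{2m}\,e_{j+1}\bigr)^m.$$
The path $S_j$ lies in $[0,2m]^j\times\{0\}$, ends at $2me_j$ and has at least $m^j$ steps.

We claim that it satisfies (3.1) and
$$y_t+d\notin C_t\quad\text{whenever }d\text{ precedes }d_t. \tag{5.1}$$
This is clear for straight paths. Along $S_{j+1}$, coordinate $j+1$ never decreases. As in Proposition 3.3, the face of $C_t$ at its current value is the convex hull of the remaining points of the current piece. This gives (3.1) by induction, and also (5.1) for $\pm e_1,\ldots,\pm e_j$. The direction $-e_{j+1}$ and the directions $\pm e_i$ with $i>j+1$ always lead outside $C_t$. Finally, $e_{j+1}$ precedes no step of $S_{j+1}$. This proves the claim.

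Consider now the path
$$(e_1e_2\cdots e_n)^{4m}S_n,$$
which lies in $[0,6m]^n$. If $d_t=e_i$ belongs to the initial staircase, every later point has a larger $i$th coordinate than $y_t$. Thus, (3.1) and (5.1) hold along the whole path. Also, $C_0$ meets the coordinate axes only in the segment $[0,e_1]$, since all points after $y_1$ have their first two coordinates positive.

Let $\alpha$ be the power of two in $[\epsilon,2\epsilon)$ and take $m=\lfloor1/(12\alpha)\rfloor$. With $F$ the piecewise linear function of Lemma 3.1, set $f(x)=F(x/\alpha)$. For small $\epsilon$, we have $f\in\mathcal F$. By (3.3), every poll at the origin with mesh size at least $2\alpha$ is unsuccessful. At mesh size $\alpha$, (3.3) and (5.1) make the method follow the entire path, which has at least $m^n$ steps.

(ii) We use the same path and alter the values seen by the poll with mesh size $2\alpha$. Define
$$\ell_i(x)=x_i-\tfrac34\sum_{j\neq i}x_j.$$
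On the initial staircase, the coordinates are non-negative integers that differ by at most one. Since $n\geqslant3$, this gives $\ell_i\leqslant1$. The rest of the path lies in $[4m,6m]^n$, where $\ell_i\leqslant0$. Among the points $\pm2e_j$, we have $\ell_i(2e_i)=2$ and $\ell_i\leqslant3/2$ at all the others.

Replace $F(x)$ by
$$F(x)+\sum_{i=1}^nM_i\max\{0,\ell_i(x)-3/2\},\qquad M_i\geqslant0.$$
The added function is convex, non-negative and zero on $C_0$. Hence, (3.3) and the inclusion $f\in\mathcal F$ are preserved. Among the points $\pm2e_j$, its $i$th term changes only the value at $2e_i$.

We can therefore choose the $M_i$ so that the simplex gradient at mesh size $2\alpha$ satisfies $0<g_1<\cdots<g_n$. The next stage then uses the order
$$-e_n,\ldots,-e_1,e_1,\ldots,e_n,$$
to which the argument of (i) applies. □

## 6. Concluding remarks

We have determined the best worst-case dependence on the mesh tolerance that poll ordering can achieve on convex functions, for symmetric poll sets and the method of Section 2. The exponent is $n-1$. It cannot be lowered by better gradient information, and it is attained whenever every direction is tried at bounded intervals.

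The implementation of Custódio *et al.* (2008) also updates its simplex gradient at successful iterations, using stored points. Theorem 3.4 applies to it, and Theorem 4.2 applies once the safeguard is added. Theorem 5.1 does not cover it, and we have not determined its exact exponent without the safeguard.

Our examples depend on $\epsilon$ and may be very badly scaled, and our constants are not optimized in $n$ or $K$. The results are therefore compatible with the savings observed in practice. We leave open the optimal exponent for nonsymmetric poll sets, such as minimal positive bases, and whether the exponent $n-2$ in Corollary 3.5 is sharp.
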